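# Near-Optimal Image Reconstruction by Linear Programming for Every Seminorm Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**—Impulse noise is often removed by minimizing an $\ell_1$ fidelity term plus a convex prior. We show that, after a few pixels are given smaller weights, this method is nearly optimal for *every* seminorm prior. Suppose that each of $N$ pixels is corrupted independently with probability at most $\rho<1/2$, with values chosen by an adversary. For any $n$, outside a fixed set of $n\,\mathrm{polylog}\,N$ pixels, the $\ell_1$ error is with high probability within a constant factor of the best worst-case error attainable from $n$ noiseless linear measurements and $n$ bits. The constant and the exponent depend only on $\rho$. At the price of a factor $\sqrt{\log n}$ in the error, the exceptional set shrinks to $O(n\log n)$ pixels, which is optimal. For polyhedral priors, both the weights and the image are computed by linear programming. For shift-invariant priors and $n\le N/\mathrm{polylog}\,N$, there are no weights and no exceptional pixels. Suitable weights also exist for random block occlusions, with further logarithmic losses and an exceptional set proportional to the block area.

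**Index Terms**—Image reconstruction, impulse noise, block noise, linear programming, Gelfand width, entropy numbers.

## I. INTRODUCTION

Removing impulse noise is harder than inpainting, because one does not know which pixels to trust. Tsuda and Rätsch [1] proposed a linear program (LP) that locates and repairs the noisy pixels at once, using a PCA subspace as the image model. They compared it experimentally with an idealistic method that is told the noise positions. They also asked whether linear programming can work for general images, where no subspace is available. This raises a basic question: for which image models can an LP compete with a method that only ever sees clean data?

Most guarantees for $\ell_1$ error correction assume a random or incoherent model, e.g. [2]–[4]. Others concern particular priors or small noise regions, e.g. [5], [6]. For subspaces of dimension $J$ in general position, Diakonikolas, Park and Tzamos [7] obtained exact recovery from $\tilde O(J^3)$ samples by rescaling the data, and semidefinite methods give approximate recovery [8]. Closest to our approach are the reweighting lemma of Cohen et al. [9], which makes any subspace incoherent by shrinking a few coordinates, and the theory of Lewis weights [10]–[12]. Our subspace corollary is close to what these tools provide. However, they rest on linear algebra, whereas the unit ball of a general prior is full-dimensional and need not be near any small subspace.

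This paper treats all seminorm priors. Our benchmark may take $n$ noiseless linear measurements of its choice, ask for $n$ further bits about the image, and decode with unlimited computation. For independent noise positions at any rate below $1/2$, we show that a weighted $\ell_1$ program matches its worst-case $\ell_1$ error up to a constant, on all but $n\,\mathrm{polylog}\,N$ pixels. The main difficulty is that an error image has entries of many different magnitudes, and treating each magnitude separately loses a logarithm. We avoid this loss by building one convex combination in which all magnitudes appear at a common scale. Afterwards we turn to block noise, total variation, and the choice of the parameter $\nu$ in [1].

## II. DENOISING WITH AN ARBITRARY SEMINORM

Let $f$ be a nonzero seminorm on $\mathbb R^N$, with unit ball $K$. Examples are the distance to a subspace, total variation, and the $\ell_1$-norm of wavelet coefficients. For an integer $n\ge1$ define
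$$\varepsilon_n=\inf\{\varepsilon:\ K\cap Y\text{ is covered by }2^n\ \ell_1\text{-balls of radius }\varepsilon\text{ for some subspace }Y\text{ of codimension}\le n\}.$$
We assume $\varepsilon_n<\infty$. This number is at most the Gelfand width and at most the entropy number of $K$ in $\ell_1$.

Any method using $n$ linear measurements and $n$ bits has worst-case $\ell_1$ error at least $\varepsilon_n$ on $K$, since it has only $2^n$ possible outputs on the kernel of the measurements. In particular, this applies to any method that is given $n$ clean pixels.

Throughout, $C$ and $c$ are positive absolute constants unless stated otherwise, and $B_1,B_2$ are the $\ell_1$ and $\ell_2$ unit balls.

### A. A Weighted Program

For $w\in[0,1]^N$ write $\|v\|_w=\sum_iw_i|v_i|$. Given a noisy image $y$, we output $\bar x=y+\alpha$, where $\alpha$ solves
$$\min_\alpha\ \|\alpha\|_w+\lambda f(y+\alpha).\tag{1}$$
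This is an LP when $f$ is polyhedral. The basic program of [1] is the case where $w\equiv1$, $\lambda=\nu N$, and $f$ is the $\ell_\infty$ distance to a subspace.

Let $E$ be the set of corrupted pixels. We speak of *impulse noise of rate at most $\rho$* if the events $i\in E$ are independent, each with probability at most $\rho$.

*Theorem 1:* Let $\rho<1/2$, $\gamma=1-2\rho$ and $0<\zeta\le1/10$. Take either

1) $m=n\log^A(3N/\zeta)$ and $\lambda=C\varepsilon_n$, where $A$ depends only on $\rho$, or
2) $m=C\gamma^{-2}nq$ and $\lambda=C\sqrt q\,\varepsilon_n$, where $q=\log(n/(\gamma\zeta))$.

There is $w\in[0,1]^N$, depending only on $f,n,\rho,\zeta$ and with at most $m$ entries different from 1, such that the following holds. Under impulse noise of rate at most $\rho$, with probability at least $1-\zeta$, simultaneously for all $x,y\in\mathbb R^N$ and all solutions of (1),
$$\|\bar x-x\|_w\le\frac4\gamma\Big(\lambda f(x)+\sum_{i\notin E}|y_i-x_i|\Big).\tag{2}$$
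If $f$ is invariant under a transitive group of pixel permutations and $m\le N$, one can take $w\equiv1$.

The last sum in (2) accounts for ordinary noise on the remaining pixels. The values of $y$ on $E$ do not enter at all. The proof starts from a standard null space argument.

*Lemma 1:* Suppose that, for some $g>0$ and all $v$,
$$\sum_{i\in E}w_i|v_i|-\sum_{i\notin E}w_i|v_i|\le-g\|v\|_w+\lambda f(v).\tag{3}$$
Then (2) holds with $2/g$ in place of $4/\gamma$.

*Proof:* Put $v=\bar x-x$. By the triangle inequality and (3),
$$\|\bar x-y\|_w-\|x-y\|_w\ge g\|v\|_w-\lambda f(v)-2\sum_{i\notin E}|y_i-x_i|.$$
By optimality, the left side is at most $\lambda f(x)-\lambda f(\bar x)\le2\lambda f(x)-\lambda f(v)$. ■

### B. Reduction to Random Signs

Let $\sigma$ be uniform on $\{\pm1\}^N$, and consider the condition
$$\sum_iw_i\sigma_iv_i\le\eta\|v\|_w+\kappa f(v)\quad\text{for all }v.\tag{4}$$

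*Lemma 2:* If (4) fails with probability at most $p$, then under impulse noise of rate at most $\rho$, with probability at least $1-2p/\eta$,
$$\sum_{i\in E}w_i|v_i|\le(\rho+3\eta)\|v\|_w+3\kappa f(v)\quad\text{for all }v.$$

*Proof:* Take suprema over $\{v:\eta\|v\|_w+\kappa f(v)\le\eta\}$, and set
$$Z=\sup\Big|\sum_iw_i\sigma_iv_i\Big|,\qquad Z'=\sup\Big|\sum_i\big(1_E(i)-\Pr(i\in E)\big)w_i|v_i|\Big|.$$
Always $Z\le1$, and $Z\le\eta$ when (4) holds.

The contraction principle [13, Theorem 4.12] states that
$$\mathbb E\,\Phi\Big(\sup_t\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\,\Phi\Big(2\sup_t\Big|\sum_i\sigma_it_i\Big|\Big)$$
for bounded index sets, convex nondecreasing $\Phi\ge0$, and 1-Lipschitz $\varphi_i$ vanishing at 0. Symmetrize $Z'$ with an independent copy $E'$, and apply this with $\varphi_i(t)=(1_E(i)-1_{E'}(i))|t|$. We obtain
$$\mathbb E(Z'-2\eta)_+\le\mathbb E(2Z-2\eta)_+\le2p.$$
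Hence $\Pr(Z'>3\eta)\le2p/\eta$, and the claim follows by homogeneity. ■

The main work, done in Section III, is the following.

*Proposition 1:* Let $0<\eta<1$ and $0<p\le1/10$. Take either

1) $m=n\log^A(3N/p)$ and $\kappa=C\varepsilon_n$, where $A$ depends only on $\eta$, or
2) $m=C\eta^{-2}nq$ and $\kappa=C\sqrt q\,\varepsilon_n$, where $q=\log(n/(\eta p))$.

Then some $w\in[0,1]^N$ with at most $m$ entries different from 1 satisfies (4) with probability at least $1-p$. If $f$ is invariant under a transitive group and $m\le N$, one can take $w\equiv1$.

*Proof of Theorem 1:* Apply Proposition 1 with $\eta=\gamma/12$ and $p=\eta\zeta/2$. Lemma 2 gives (3) with $g=\gamma/2$ and $\lambda=6\kappa$. Now apply Lemma 1. ■

### C. Computing the Weights

Let $K^\circ=\{u:\langle u,v\rangle\le f(v)\text{ for all }v\}$. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^S$ and solve
$$\begin{aligned}\min_{\kappa\ge0,\;w\in[0,1]^N,\;u^s}\ &\kappa\\ \text{subject to }\ &\textstyle\sum_i(1-w_i)\le m,\\ &u^s\in\kappa K^\circ,\quad|w_i\sigma_i^s-u_i^s|\le\eta w_i\quad\text{for all }i,s.\end{aligned}\tag{5}$$
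Ties are broken lexicographically in $w$. For polyhedral $f$ this is again linear programming. It is solved once, before any image is seen, and requires no knowledge of $\varepsilon_n$.

*Proposition 2:* Let $\eta=\gamma/12$ and $S=\lceil3(N+2)/(\eta\zeta)\rceil$. Let $(m,\kappa^*)$ be either pair from Proposition 1 with $p=\zeta/(3S)$. With probability at least $1-\zeta$ over the sign vectors and the impulse noise, (5) has a solution with $\kappa\le\kappa^*$, and (2) holds for its weights with $\lambda=6\kappa$. At most $2m$ of these weights are below $1/2$.

*Proof:* Comparing support functions shows that $u^s$ exists exactly when (4) holds for $\sigma^s$. This is a closed convex condition on $(\kappa,w)\in\mathbb R^{N+1}$. The weights of Proposition 1 satisfy all $S$ conditions with probability at least $1-\zeta/3$.

We now use the scenario argument of [14]. Add one more sign vector. Consider the convex set of points lexicographically below the new optimum, or the whole space if the new program is infeasible. By Helly's theorem, some $N+2$ of the $S+1$ conditions already exclude this set within the domain of (5). Deleting any other condition leaves the outcome unchanged. By exchangeability, the probability that (5) has a solution which violates (4) for a fresh $\sigma$ is at most $(N+2)/(S+1)\le\eta\zeta/3$. Applying Lemma 2 conditionally on the sample adds a failure probability of at most $2\zeta/3$. ■

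## III. EXISTENCE OF THE WEIGHTS

### A. Preliminaries

We may assume $n\le m\le N$ and $n<N$, since otherwise $w=0$ suffices. Then $\varepsilon_n>0$. All random vectors below take finitely many values.

Call a symmetric convex body $F\subset B_1$ *$\delta$-thin*, where $0<\delta<1$, if $F\cap Y$ is covered by $2^n$ $\ell_1$-balls of radius $\delta$ for some $Y$ of codimension at most $n$. In this case, for every symmetric convex body $G\subset F$ and $0<a<1$,
$$G\subset\mathcal N_G+aG+6\delta B_1\quad\text{for some }\mathcal N_G\subset4G,\quad|\mathcal N_G|\le(6/a)^n.\tag{6}$$
Indeed, the volume bound in $\mathbb R^N/Y$ gives $G\subset\mathcal N_1+aG+3(G\cap Y)$ with $\mathcal N_1\subset G$ of size at most $(3/a)^n$. Moreover, $G\cap Y$ is within $2\delta$ of $2^n$ of its own points.

Taking $G=F$ and $a=\delta$, and recentering, we get a net
$$\mathcal N\subset F\subset\mathcal N+14\delta B_1,\qquad|\mathcal N|\le e^H,\quad H=n\log(6/\delta).\tag{7}$$

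A random vector $\xi$ is *$b$-subgaussian* if $\mathbb Ee^{\langle z,\xi\rangle}\le e^{b\|z\|_2^2/2}$ for all fixed $z$. If $z$ is instead random, with at most $e^H$ values and arbitrary dependence on $\xi$, then
$$\mathbb E\langle z,\xi\rangle\le\sqrt{2bH\,\mathbb E\|z\|_2^2}.\tag{8}$$
To see this, sum over the values of $z$ to get $\mathbb E\exp(t\langle z,\xi\rangle-bt^2\|z\|_2^2/2)\le e^H$. Then apply Jensen's inequality and optimize over $t>0$.

Finally, call a random vector $v$ *$m$-spread* if $\mathbb E|v_i|\le1/m$ for every $i$. The weights serve to force the worst error image to be spread. Write $w\circ v$ for the entrywise product and put
$$\psi_w(v)=\|v\|_w+(2\varepsilon_n/\delta)f(v).$$

*Lemma 3:* Let $\mathcal P$ be a compact convex set of laws on a finite subset of $[-1,1]^N$. Let $\Gamma(\xi,v)$ be $\sum_i\xi_iv_i$ or $\sum_i\xi_i|v_i|$. Suppose that $\mathbb E\Gamma(\xi,v)\le\eta$ for every random pair in which the law of $\xi$ is in $\mathcal P$ and $v$ is an $m$-spread element of a $\delta$-thin body. Then there are $w\in[0,1]^N$, with at most $m$ entries different from 1, and a function $Z\ge0$ such that
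$$\Gamma(\xi,w\circ v)\le Z(\xi)\psi_w(v)\ \text{ for all }\xi,v,\qquad\mathbb EZ(\xi)\le\eta\ \text{ for every law in }\mathcal P.$$

*Proof:* Let $\mathcal V$ consist of 0 and finitely many vectors with $f(v)>0$. Put $v^w=w\circ v/\psi_w(v)$ and $0^w=0$. These vectors are continuous in $w$.

Consider joint laws $\pi$ of $(\xi,v)$ with $v\in\mathcal V$ and first marginal in $\mathcal P$, and let $\mu_i=\mathbb E_\pi|v_i^w|$. Map $(w,\pi)$ to the set of pairs $(w',\pi')$ such that $w'$ maximizes $\sum_iw_i'(1/m-\mu_i)$ on $[0,1]^N$ and $\pi'$ maximizes $\mathbb E_{\pi'}\Gamma(\xi,v^w)$. By Kakutani's theorem, this map has a fixed point.

At the fixed point, $w_i<1$ implies $\mu_i\ge1/m$. As $\sum_i\mu_i\le1$, this happens for at most $m$ pixels. It also rules out $w_i=0$, which would give $\mu_i=0$. Thus every $w_i$ is positive, and so every $\mu_i\le1/m$. The body $\{w\circ v:\psi_w(v)\le1\}$ is $\delta$-thin, by the definition of $\varepsilon_n$ and because $w\le1$. The hypothesis and the optimality of $\pi$ now give $\mathbb E\max_{v\in\mathcal V}\Gamma(\xi,v^w)\le\eta$ throughout $\mathcal P$.

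Let $\mathcal V$ increase to a countable dense set, and take a limit point of the weights. For each fixed finite $\mathcal V$, the inequality passes to the limit. The supremum over the dense set defines $Z$, and continuity extends the bound to all $v$. ■

### B. Few Exceptional Pixels

Let $\mathcal P_p$ be the set of laws on $\{\pm1\}^N$ whose density with respect to the uniform law is at most $1/p$. The next proof uses the noise operator in a way familiar from the theory of $K$-convexity [15].

*Lemma 4:* If $v$ is an $m$-spread element of a $\delta$-thin body $F$ and the law of $\sigma$ is in $\mathcal P_p$, then
$$\mathbb E\langle\sigma,v\rangle\le C\sqrt{\log(m/p)}\,\big(\delta+\sqrt{n/m}\big).$$

*Proof:* First let $\sigma$ be uniform. Put $G=F\cap(\delta/\sqrt n)B_2$, and let $h_G,h_F$ denote support functions. By (6) with $a=1/2$,
$$h_G(\sigma)\le2\max_{z\in\mathcal N_G}\langle\sigma,z\rangle+12\delta.$$
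The maximum is over at most $12^n$ vectors of length at most $4\delta/\sqrt n$, so $\|h_G(\sigma)\|_{L^2}\le C\delta$.

The support function of an intersection is an infimal convolution. Hence $\sigma=u(\sigma)+z(\sigma)$ with $h_F(u)+(\delta/\sqrt n)\|z\|_2=h_G(\sigma)$. In particular, the numbers $\tau_i=\mathbb Ez_i^2$ sum to at most $Cn$.

Let $q=\log(m/p)\ge2$. Let $T$ average a function over a copy of $\sigma$ with coordinatewise correlation $q^{-1/2}$. Bonami's inequality [16] states that $\|Tg\|_{L^q}\le\|g\|_{L^2}$. Also,
$$\sigma=\sqrt q\,Tu+\sqrt q\,Tz.$$

Now pass to the given law of $\sigma$, which increases $L^q$ norms by at most $p^{-1/q}\le e$. Since $h_F(Tu)\le Th_F(u)$, the first term contributes at most $C\sqrt q\,\delta$. For the second, put $\mu_i=\mathbb E|v_i|$. By Hölder's inequality and $|v_i|\le1$,
$$\mathbb E\langle Tz,v\rangle\le e\sum_i\sqrt{\tau_i}\,\mu_i^{1-1/q}\le C\sqrt{n\,m^{-1+2/q}}\le C\sqrt{n/m}.\qquad■$$

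### C. Superposing Sparse Images

The next lemma shows that if a sum of independent sparse images can be compressed, then the summands cannot correlate with noise. Each summand is tagged with a sign pattern, as in code-division multiplexing.

For $s\ge1$ let $\|z\|_{(s)}=\max_{|I|\le s}\sum_{i\in I}|z_i|$. This norm is at most $\min(\|z\|_1,\sqrt s\|z\|_2)$. Scalar functions act on vectors entrywise.

*Lemma 5:* Let $(x^l,\xi^l)$, $l=1,\dots,k$, be independent pairs, and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Assume that

- each $x^l$ has a symmetric law, and each $\xi^l\in[-1,1]^N$ is $b$-subgaussian;
- $\sum_l\mathbb E\|x^l\|_1\le1$, and $\sum_l\mathbb E|x_i^l|\le1/m$ for all $i$;
- the supports of the $\varphi(x^l)$ always cover at most $s$ pixels in total;
- $\mathbb E\min_{z\in\mathcal N}\|\sum_lx^l-z\|_{(s)}\le\Delta$, where $|\mathcal N|\le e^H$.

Then
$$\sum_l\mathbb E\langle\xi^l,\varphi(x^l)\rangle\le C\Big(\Delta+\sqrt{s/m}+\Big[bH\log(2k)\sum_l\mathbb E\|\varphi(x^l)\|_2^2\Big]^{1/2}\Big).$$

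*Proof:* By Hoeffding's inequality there is $U\in\{\pm1\}^{r\times k}$, with $r\le C\log(2k)$, in which any two columns agree in between $r/4$ and $3r/4$ rows. Each $V^a=\sum_lU_{al}x^l$ has the law of $\sum_lx^l$. Let $W$ list the points of $\mathcal N$ nearest to $V^1,\dots,V^r$. Given $W$, draw a conditionally independent copy $(\tilde x^l)$ of $(x^l)$. The vector $e$ with entries $e_i=r^{-1}\sum_a|V_i^a-\tilde V_i^a|$ satisfies $\mathbb E\|e\|_{(s)}\le2\Delta$.

Put $O_i=\sum_l|x_i^l|-\max_l|x_i^l|$, and define $\tilde O_i$ likewise. Since $O_i^2\le\sum_{l\ne l'}|x_i^l||x_i^{l'}|$, independence gives $\mathbb E\|O\|_2^2\le1/m$. We claim that
$$\sum_l|\varphi(x_i^l)-\varphi(\tilde x_i^l)|\le4e_i+5O_i+5\tilde O_i.\tag{9}$$
Let $t=x_i^l$ and $\tilde t=\tilde x_i^{l'}$ be entries of largest magnitude at pixel $i$. Then
$$r^{-1}\sum_a|U_{al}t-U_{al'}\tilde t|\le e_i+O_i+\tilde O_i.$$
The left side equals $|t-\tilde t|$ if $l=l'$, and is at least $(|t|+|\tilde t|)/4$ otherwise. All other entries contribute at most $O_i+\tilde O_i$ to (9). This proves the claim.

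Sum (9) over the two sets of at most $s$ active pixels. This shows that replacing $x^l$ by $\tilde x^l$ changes the quantity in the lemma by at most $C(\Delta+\sqrt{s/m})$. After the replacement, we may further replace $\varphi(\tilde x^l)$ by its conditional mean given $W$. As $W$ has at most $e^{rH}$ values, (8) applied to the concatenated vectors finishes the proof. ■

### D. A Constant-Factor Bound

We now peel off the entries of $v$ in decreasing order of magnitude. A layer of large entries carries little information, so it can be decoupled from $\sigma$ without disturbing much smaller entries. A similar separation of scales underlies generic chaining [17]. Here it lets us place all layers in a single application of Lemma 5.

*Lemma 6:* For $0<\theta<1/2$ there is $A=A(\theta)$ with the following property. Let $L=\log(3N/p)$ and $nL^A\le m\le N$. If $v$ is an $m$-spread element of a $\theta$-thin body $F$ and the law of $\sigma$ is in $\mathcal P_p$, then $\mathbb E\langle\sigma,v\rangle\le C\theta$.

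*Proof:* Set
$$B=\lceil L^3/\theta^3\rceil,\quad D=\lceil\theta^{-1}\log(1/\theta)\rceil,\quad\Lambda=\lfloor\log_Bm\rfloor,\quad h=B^{D+2}/m.$$
Take $\mathcal N$ and $H$ from (7) with $\delta=\theta$. Since $L>3$, a large enough $A(\theta)$ ensures
$$1\le\Lambda\le L,\qquad L^2Hh\le\theta^2.\tag{10}$$

Multiply $(\sigma,v)$ by an independent random sign, and put $\sigma^{(1)}=\sigma$ and $M_1=\mathbb E[v\mid\sigma]$. Then $M_1\in F$ is an odd function of $\sigma^{(1)}$, is $m$-spread, and has the same correlation with $\sigma$ as $v$.

The vector $\sigma^{(1)}$ is $CL$-subgaussian. Indeed, its law is symmetric, and Khintchine's inequality at exponent $2kL$ together with the density bound gives $\|\langle z,\sigma^{(1)}\rangle\|_{L^{2k}}\le e\sqrt{2kL}\,\|z\|_2$ for all $k\ge1$.

*Step 1: Splitting.* Call $(B^{-u},B^{1-u}]$ layer $u$, and put $t_0=0$. Suppose that $M_j$ is an odd function of $\sigma^{(j)}$ with $\|M_j\|_1\le1$ and $\|M_j\|_\infty\le B^{-t_{j-1}}$. Let $a_u$ be the expected $\ell_1$ mass of its entries with magnitude in layer $u$. There is an integer $t>t_{j-1}$ such that
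$$a_t+\sum_{u<t-D}a_u\le2\theta\sum_{u\le t}a_u.\tag{11}$$
To see this, let $t-t_{j-1}$ be geometric with parameter $\theta$. For $u>t_{j-1}$, both $\Pr(t=u)$ and $\Pr(t>u+D)$ are at most $\theta\Pr(t\ge u)$, so (11) holds on average. Let $t_j$ be such a $t$.

If $t_j\le\Lambda$, write $M_j=P_j+Q_j+R_j$ as follows.

- $P_j$ consists of layers $t_j-D,\dots,t_j-1$, rounded toward zero to multiples of $\theta B^{1-t_j}$.
- $R_j$ consists of the layers beyond $t_j$, so $\|R_j\|_2^2\le B^{-t_j}$.
- $Q_j$ is the remainder. By (11), $\mathbb E\|Q_j\|_1\le3\theta\sum_{u\le t_j}a_u$.

If $t_j>\Lambda$, we stop and call this index $j_*$. We then write $M_{j_*}=Q_{j_*}+R_{j_*}$, where $Q_{j_*}$ consists of the layers before $t_{j_*}-D$. The same bound holds for $Q_{j_*}$, and $\|R_{j_*}\|_\infty\le h$.

*Step 2: Decoupling.* Let $j<j_*$. We use a binary form of Marton's coupling [18]. Let $\beta_i$ be the conditional mean of $\sigma_i^{(j)}$ given $P_j$ and the preceding coordinates. Whenever $\sigma_i^{(j)}=\operatorname{sign}\beta_i$, flip this coordinate independently with probability $|\beta_i|/(1+|\beta_i|)$. Call the result $\sigma^{(j+1)}$. Each new coordinate is unbiased given $P_j$ and the past. Thus $\sigma^{(j+1)}$ is uniform and independent of $P_j$.

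Define $M_{j+1}=\mathbb E[R_j\mid\sigma^{(j+1)}]$. It meets the requirements of Step 1, because the construction commutes with a global sign change.

The vector $P_j$ has at most $(2N+1)^{B^{t_j-1}/\theta}$ values. Pinsker's inequality and the chain rule for relative entropy therefore give
$$\mathbb E\|\beta\|_2^2\le2\big(\log(1/p)+LB^{t_j-1}/\theta\big)\le4LB^{t_j-1}/\theta.$$
Consequently,
$$\mathbb E\langle\sigma^{(j)}-\sigma^{(j+1)},R_j\rangle\le2\,\mathbb E\sum_i|\beta_i||R_{j,i}|\le4\sqrt{L/(\theta B)}\le4\theta/L.$$

There are at most $\Lambda\le L$ such steps. Entrywise, $|M_j|=|P_j|+|Q_j|+|R_j|$ and $\mathbb E|M_{j+1}|\le\mathbb E|R_j|$. Telescoping yields
$$\sum_j\mathbb E\|Q_j\|_1\le3\theta,\qquad\sum_j\mathbb E|P_{j,i}|\le\mathbb E|v_i|,\tag{12}$$
and
$$\mathbb E\langle\sigma,v\rangle\le7\theta+\mathbb E\langle\sigma^{(j_*)},R_{j_*}\rangle+\sum_{j<j_*}\mathbb E\langle\sigma^{(j)},P_j\rangle.\tag{13}$$

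*Step 3: The small entries.* Since $P_j$ is symmetric and independent of $\sigma^{(j+1)}$, we have $M_{j+1}=\mathbb E[M_j-Q_j\mid\sigma^{(j+1)}]$. By convexity of $F$ and (12), the expected $\ell_1$ distance from $R_{j_*}$ to $F$ is at most $3\theta$. Its expected distance to $\mathcal N$ is thus at most $17\theta$.

Clip the nearest net point to $[-h,h]^N$. This does not increase the distance, and leaves squared length at most $h$. By (8) and (10),
$$\mathbb E\langle\sigma^{(j_*)},R_{j_*}\rangle\le17\theta+C\sqrt{LHh}\le C\theta.$$

*Step 4: The large entries.* For each $j<j_*$, take $k_j=B^{\Lambda-t_j}$ copies of the pair $(P_j/k_j,\sigma^{(j)})$, all independent. Call these pairs $(x^l,\xi^l)$. Then $\sum_l\mathbb E\langle\xi^l,x^l\rangle$ is the last sum in (13).

There are at most $m$ pairs, and every entry of every $x^l$ has magnitude at most $B^{D+1-\Lambda}\le h$. Since $P_j$ has at most $B^{t_j-1}$ nonzero entries, the supports cover at most $s=\Lambda B^{\Lambda-1}$ pixels. Note that $\sqrt{s/m}\le\theta$.

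It remains to show that $\sum_lx^l$ is close to $F$. Let $G_j$ have the law of the sum of the $x^l$ from steps before $j$, and be independent of $\sigma^{(j)}$. Let $d_j$ be the expected distance from $G_j+M_j$ to $F$ in the norm $\|\cdot\|_{(s)}$. Then $d_1=0$.

Given $\sigma^{(j+1)}$, draw $k_j$ conditionally independent copies of $\sigma^{(j)}$, independently of $G_j$. Denote averages over these copies by a bar. By convexity,
$$G_j+\bar P_j+\bar Q_j+\bar R_j$$
has expected distance at most $d_j$ from $F$. By Step 2, the copies of $P_j$ are independent of each other and of $\sigma^{(j+1)}$. Hence $G_j+\bar P_j$ can serve as $G_{j+1}$. Moreover,
$$\mathbb E\|\bar R_j-M_{j+1}\|_2^2\le B^{-t_j}/k_j=B^{-\Lambda}.$$
It follows that
$$d_{j+1}\le d_j+\mathbb E\|Q_j\|_1+\sqrt{\Lambda/B}.$$
Thus $d_{j_*}\le3\theta+L^{3/2}/\sqrt B\le4\theta$. Since $\mathbb EM_{j_*}=0$, Jensen's inequality gives the same bound for $G_{j_*}$ alone.

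By (7) and (12), Lemma 5 applies with $\varphi(t)=t$, $\Delta=18\theta$, $b=CL$ and $\sum_l\mathbb E\|x^l\|_2^2\le h$. It bounds the last sum in (13) by $C(\theta+\sqrt{L^2Hh})\le C\theta$. ■

*Proof of Proposition 1:* Apply Lemma 3 with $\mathcal P=\mathcal P_p$ and $\Gamma(\sigma,v)=\langle\sigma,v\rangle$. In case 1), its hypothesis follows from Lemma 6 with $\delta=\theta=c\eta$. In case 2), it follows from Lemma 4 with $\delta=c\eta/\sqrt{\log(m/p)}$.

Under the uniform law, $\Pr(Z>\eta)<p$. Otherwise, conditioning on this event would give a law in $\mathcal P_p$ with $\mathbb EZ>\eta$. This proves (4) with $\kappa=2\eta\varepsilon_n/\delta$.

In the invariant case, put $w\equiv1$ and let $v(\sigma)$ maximize $\Gamma(\sigma,\cdot)$ on $\{\psi_w\le1\}$. Apply the same uniformly random group element to $\sigma$ and $v$. This preserves $\Gamma$ and the class $\mathcal P_p$, and makes $v$ $N$-spread. Hence Lemmas 4 and 6 apply directly. ■

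## IV. EXTENSION TO BLOCK NOISE

Occlusions make neighboring pixels dependent. We say that $E$ has *block size* $b\ge1$ if the vector $\xi_i=1_E(i)-\Pr(i\in E)$ is $b$-subgaussian.

By the inequalities of Hölder and Hoeffding, this holds whenever the pixels split into $b$ classes, within each of which the noise is independent. For instance, let $E$ be a union of patches that appear independently, each fitting in an $a\times a$ square. The residue classes of the pixel coordinates modulo $a$ show that $E$ has block size $a^2$.

*Theorem 2:* Let $E$ have block size $b$, with $\Pr(i\in E)\le\rho<1/2$ for all $i$, and let $0<\zeta\le1/10$. Put
$$m=C'bn\log^6(2bn),\qquad\lambda=C'\log(2bn)\,\varepsilon_n,$$
where $C'$ depends only on $\rho$ and $\zeta$. There is $w\in[0,1]^N$, which may depend on the law of $E$ and has at most $m$ entries different from 1, such that (2) holds for all $x,y$ with probability at least $1-\zeta$. If $f$ is invariant under a transitive group and $m\le N$, one can take $w\equiv1$.

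*Proof:* Let $v$ be an $m$-spread element of a $\delta$-thin body $F$, jointly distributed with $\xi$. Multiplying $v$ by an independent sign, we may assume that its law is symmetric. Take $\mathcal N,H$ from (7). Let $\Lambda=\lceil\log_2(2m)\rceil$, fix $1\le s\le m$, and put $\varphi(t)=\min\{(|t|-1/s)_+,1/s\}$. For $|t|\le1$,
$$|t|=\min(|t|,1/s)+\sum_{j=0}^{\Lambda-1}2^j\varphi(t/2^j).$$

By (7) and (8), the first term contributes at most $14\delta+\sqrt{2bH/s}$ to $\mathbb E\sum_i\xi_i|v_i|$. For term $j$, apply Lemma 5 to $k=2^j$ independent copies of $(v/k,\xi)$. Their first components sum to an element of $F$, at most $s$ pixels are active, and $\sum_l\|\varphi(x^l)\|_2^2\le1/s$. Altogether,
$$\mathbb E\sum_i\xi_i|v_i|\le C\Lambda\big(\delta+\sqrt{s/m}+\sqrt{bH\Lambda/s}\big).$$

Put $\eta=\gamma\zeta/4$, $\delta=c\eta/\Lambda$ and $s=\sqrt{bH\Lambda m}$. If $m\ge CbH\Lambda^5/\eta^4$, then $1\le s\le m$ and the right side is at most $\eta$. Our choice of $m$ ensures this condition.

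Now apply Lemma 3 to the single law of $\xi$. By Markov's inequality, $Z\le\gamma/4$ with probability at least $1-\zeta$. This gives (3) with $g=\gamma/2$ and any $\lambda\ge\gamma\varepsilon_n/\delta$, and Lemma 1 applies. The invariant case follows by averaging over the group as before, since a mixture of $b$-subgaussian laws is $b$-subgaussian. ■

## V. EXAMPLES AND LOWER BOUNDS

### A. The Exceptional Set

*Proposition 3:* Let $0<\rho<1/2$, $s=\lfloor\log n/(2\log(1/\rho))\rfloor\ge1$ and $N\ge nsb$, with $b$ an integer. Let disjoint tiles of $b$ pixels be occluded independently with probability $\rho$. There is an $n$-dimensional subspace $\mathcal T$ with the following property. For any fixed set $X$ of fewer than $nsb/2$ pixels, with probability at least $1-e^{-\sqrt n/2}$, no method recovers every image of $\mathcal T$ outside $X$, even if it knows $E$.

*Proof:* Let $\mathcal T$ be spanned by the indicators of $n$ disjoint groups of $s$ tiles. More than $n/2$ groups are not contained in $X$. Each is fully occluded with probability $\rho^s\ge n^{-1/2}$. If one of them is, its indicator and the zero image can both produce $y=0$. ■

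For $f=\operatorname{dist}(\cdot,\mathcal T)$ we have $\varepsilon_n<\infty$, and (2) asserts exact recovery outside the exceptional set. Hence $n\log n$ in Theorem 1 is optimal, and the size in Theorem 2 is optimal up to logarithms.

The order of $\lambda$ in Theorem 1, case 1), also cannot be improved in general. For $f=\|\cdot\|_1$ we have $\varepsilon_n\le1$, while any corrupted pixel can hide a unit spike.

### B. Subspaces and the Choice of $\nu$

*Corollary 1:* Let $\mathcal T$ be any subspace of dimension $1\le J<N$, let $f$ be the $\ell_\infty$ distance to $\mathcal T$, and let $2\rho<\nu<1$. There are weights, all but $C'J\log(J/\zeta)$ equal to 1, such that under impulse noise of rate at most $\rho$, with probability at least $1-\zeta$, program (1) with $\lambda=\nu N$ satisfies
$$\|\bar x-x\|_w\le C'Nf(x)$$
whenever $y=x$ outside $E$. Here $C'$ depends only on $\rho$ and $\nu$. For $\nu<2\rho$ the statement is false.

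*Proof:* Put $\rho'=(\rho+\nu/2)/2$ and $\eta=(\rho'-\rho)/3$. We may assume $N\ge C'\log(1/\zeta)$. Proposition 1, case 2), Lemma 2 and Hoeffding's inequality give, with the required probability,
$$|E|\le\rho'N,\qquad\sum_i(1_E(i)-\rho')w_i|t_i|\le0\quad\text{for all }t\in\mathcal T.$$
Approximating any $v$ by its nearest element of $\mathcal T$, we get
$$\sum_i(1_E(i)-\rho')w_i|v_i|\le2\rho'(1-\rho')Nf(v)\le\nu(1-\nu/2)Nf(v).$$
After division by $1-\nu/2$, the coefficient on the left exceeds 1 on $E$ and exceeds $-1$ elsewhere. This gives (3) with some $g=g(\rho,\nu)>0$.

For the converse, let $\mathcal T$ be the constant images, let the rate be exactly $\rho$, and take $x=0$, $y=1_E$. Repairing the pixels of weight 1 costs $(\rho-o(1))N$ with probability tending to 1. Leaving $y$ unchanged costs at most $\nu N/2$. ■

The example in [1, Fig. 3] uses $\rho=0.2$ and $\nu=0.4$, which is exactly this threshold.

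### C. Total Variation

Let $\mathrm{TV}(x)$ be the sum of absolute differences between 4-neighbors on a square periodic grid. This prior needs no template images.

*Corollary 2:* Fix $0<\rho<1/2$, let $N$ be large, and take $f=\mathrm{TV}$, $w\equiv1$ and $\lambda=C'\sqrt{\log N}$, with $C'$ depending only on $\rho$. Under impulse noise of rate at most $\rho$, (2) holds with probability at least $1-1/N$. At rate exactly $\rho$, with probability tending to 1, no method has $\ell_1$ error $o(\sqrt{\log N})\,\mathrm{TV}(x)$ for all $x$ and all corruptions on $E$.

*Proof:* Partition the grid into rectangles with sides between $a$ and $2a$. Let $\mathcal T$ consist of the images that are constant on each rectangle, so $\dim\mathcal T\le N/a^2$. By the discrete Poincaré inequality, every $v$ is within $Ca\,\mathrm{TV}(v)$ of $\mathcal T$ in $\ell_1$.

Apply Proposition 1, case 2), to the distance to $\mathcal T$, with $\eta=\gamma/12$ and $p=\eta/(2N^2)$. If $a$ is a large enough multiple of $\sqrt{\log N}$, at most $N/2$ weights differ from 1. Approximating $v$ from $\mathcal T$ then gives (4) for $f=\mathrm{TV}$ with $\kappa=Ca$. With probability at least $1-Np$, this holds for all $N$ shifts of $w$. Their average is a constant of at least $1/2$, so (4) holds with $w\equiv1$ and $\kappa=2Ca$. Lemmas 2 and 1 give the upper bound.

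For the lower bound, $E$ contains a square of side $a'\ge c_\rho\sqrt{\log N}$ with probability tending to 1. Its indicator has $\ell_1$-norm $(a')^2$ and total variation $4a'$, and it can produce $y=0$. The guarantee for $x=0$ forces the output 0 on this input. ■

## VI. CONCLUDING REMARKS

We have shown that weighted $\ell_1$ reconstruction tolerates adversarial values at independent random positions, at any rate below $1/2$ and for every seminorm prior. Outside $n\,\mathrm{polylog}\,N$ pixels, it matches up to a constant the worst-case $\ell_1$ error of the best method with $n$ clean measurements. For shift-invariant polyhedral priors, the plain LP does so on the whole image with $n=N/\mathrm{polylog}\,N$. This gives a positive answer to the question of [1] about linear programming without a subspace.

Several points remain open. We do not know whether a constant error factor and $O(n\log n)$ exceptional pixels can be achieved together, and the exponent $A$ produced by our proof is large. For block noise and non-invariant priors, we have shown that the weights exist but have given no efficient way to compute them. Finally, all our bounds concern the $\ell_1$ error, whereas the experiments in [1] measure the $\ell_2$ error.

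## REFERENCES

[1] K. Tsuda and G. Rätsch, "Image reconstruction by linear programming," *IEEE Trans. Image Processing*, vol. 14, 2005.

[2] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] J. Wright and Y. Ma, "Dense error correction via $\ell_1$-minimization," arXiv:0809.0199.

[4] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055.

[5] M. Nikolova, "A variational approach to remove outliers and impulse noise," *J. Math. Imaging Vision*, vol. 20, 2004.

[6] T. Hohage and F. Werner, "Convergence rates for inverse problems with impulsive noise," arXiv:1308.2536.

[7] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," arXiv:2109.04623.

[8] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Online and distribution-free robustness: Regression and contextual bandits with Huber contamination," in *Proc. FOCS*, 2021.

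[9] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," arXiv:1408.5099.

[10] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[11] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

[12] A. Parulekar, A. Parulekar, and E. Price, "L1 regression with Lewis weights subsampling," arXiv:2105.09433.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[14] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Programming*, vol. 102, 2005.

[15] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[16] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

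[17] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[18] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, vol. 6, 1996.
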